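\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathcal W}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Exponential decay of the off-diagonal singular values\\
in cyclic reduction for random QBDs with banded blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cyclic reduction for random Quasi Birth-Death processes with $m\times m$ blocks of fixed bandwidth. The transition probabilities out of the different phases are assumed to be independent, identically distributed and mildly elliptic, and the phase process to be unbiased and not a martingale. The drift of the level is unrestricted. We prove that, with probability at least $1-\delta$, the $j$th singular value of every off-diagonal submatrix of every iterate, and of the solution $G$ of the quadratic matrix equation, is at most $120\,\delta^{-1}m^{3/2}e^{-\alpha(j-1)}$. The rate $\alpha>0$ depends only on the bandwidth and on the distribution. The result covers blocks with i.i.d.\ uniform entries and normalized rows. For these blocks we show that exponential decay is the true order, and that the annulus of analyticity used in the known a priori bound has width only $e^{-\Omega(\sqrt m)}$.
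\end{abstract}

\section{Introduction}

Cyclic reduction (CR) is a standard method for computing the minimal nonnegative solution $G$ of the equation $X=A_{-1}+A_0X+A_1X^2$ associated with a Quasi Birth-Death (QBD) process \cite{BLM,BM}. Here the $m\times m$ blocks $A_l$ are nonnegative and their sum $P$ is stochastic. Starting from $A_l^{(0)}=A_l$ and $\widehat A_0^{(0)}=A_0-I$, and writing $S^{(h)}=(I-A_0^{(h)})^{-1}$, the method computes
\begin{equation}\label{eq:cr}
\begin{split}
A_{\pm1}^{(h+1)}&=A_{\pm1}^{(h)}S^{(h)}A_{\pm1}^{(h)},\qquad
\widehat A_0^{(h+1)}=\widehat A_0^{(h)}+A_1^{(h)}S^{(h)}A_{-1}^{(h)},\\
A_0^{(h+1)}&=A_0^{(h)}+A_1^{(h)}S^{(h)}A_{-1}^{(h)}+A_{-1}^{(h)}S^{(h)}A_1^{(h)}.
\end{split}
\end{equation}
The matrices $G^{(h)}=-(\widehat A_0^{(h)})^{-1}A_{-1}$ converge to $G$.

An \emph{off-diagonal submatrix} is one that lies strictly below or strictly above the main diagonal. For banded blocks, the exact ranks of these submatrices may grow exponentially with $h$. Bini, Massei and Robol \cite{BMR1} discovered, on randomly generated tridiagonal blocks, that their singular values nevertheless stay below one straight line on a logarithmic scale, at all steps. On this observation they built a fast implementation of CR with hierarchical matrices.

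They also proved an exponential bound. Its rate is proportional to the width of an annulus in which $\varphi(z)=I-z^{-1}A_{-1}-A_0-zA_1$ is invertible. They noted that the annulus cannot be the only cause of the decay, and left the other causes open. Their later paper \cite{BMR2} gives sharper bounds through Zolotarev numbers. These depend on the location of the eigenvalues and on the conditioning of eigenvector matrices, and we know of no a priori control of these quantities for random blocks. The estimates of \cite{KKM} for low-rank updates of $G$ rely on spectral separation as well. For discretized elliptic operators there are rank bounds of a different kind \cite{BH,CDGS}. To our knowledge, none of these results explains the decay for random QBDs.

Our goal is to explain it. We consider blocks of a fixed bandwidth $b$ whose phase transitions form an i.i.d.\ environment. We require a mild ellipticity condition, that the phase has no overall bias, and that it is not a martingale; see (H1)--(H3) in Section~\ref{sec:decay}. Theorem~\ref{thm:main} states that, with probability at least $1-\delta$,
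\begin{equation}\label{eq:main}
\sigma_j(C)\le 120\,\delta^{-1}m^{3/2}e^{-\alpha(j-1)}
\end{equation}
for all $j$ and all off-diagonal submatrices $C$ of all the iterates and of $G$. The rate $\alpha>0$ depends only on $b$ and on the law of the environment. Thus the numerical rank at threshold $\epsilon$ is $O(\log(m/(\delta\epsilon)))$ at every step. The QBD may be positive recurrent, null recurrent or transient.

The distribution used in the experiments of \cite{BMR1} is not specified there. The natural choice, i.i.d.\ uniform entries with normalized rows, satisfies our assumptions. We prove that for this choice the annulus has width $e^{-\Omega(\sqrt m)}$, so that the bound of \cite{BMR1} gives no decay over the whole range $j\le m$. We also prove that $\log(m/\epsilon)$ is the exact order of the largest numerical rank among the iterates when $e^{-m}\le\epsilon\le 1/m$.

The cause of the decay is the trapping of the phase process, discovered by Sinai \cite{Sinai} and extended to bounded jumps by Bolthausen and Goldsheid \cite{BG}. The phase needs time of order $e^{\sqrt n}$ to cross $n$ sites. The level keeps moving during this time, so its distribution loses all but extremely low frequencies. At those frequencies, a few Taylor coefficients describe the next stretch of phases. It turns out that the $k$th scale contributes about $1+2^{-k}\log(1/\epsilon)$ to the rank, and that there are $O(\log m)$ scales.

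The paper is organized as follows. Section~\ref{sec:cr} reduces all the iterates to one approximation problem which does not involve $h$. Section~\ref{sec:tech} contains deterministic lemmas. Section~\ref{sec:decay} states and proves the main theorem. Section~\ref{sec:entries} treats blocks with independent entries and gives the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Cyclic reduction and exit distributions}\label{sec:cr}

Throughout, $m>2b$ and $(A_l)_{ij}=0$ for $|i-j|>b$. We put
\[
A(z)=z^{-1}A_{-1}+A_0+zA_1,\qquad \kappa_i=(A_{-1})_{ii}+(A_1)_{ii}.
\]
We assume that all the entries $P_{i,i\pm1}$ are positive and that $\kappa_i>0$ for some $i$. The stationary vector of $P$ is $\pi$. Intervals are intervals of integers.

Let $(X_t,Y_t)$ be the chain on $\Z\times[1,m]$ that moves from $(n,i)$ to $(n+l,j)$ with probability $(A_l)_{ij}$. We call $X_t$ the level and $Y_t$ the phase. The symbols $\Prob_i$ and $\E_i$ refer to the chain started at $(0,i)$. It almost surely leaves every bounded set of levels, so CR has no breakdown.

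For a set of levels $\Lambda$ with $|\Lambda\cup\{0\}|\le3$ and for $l\in\Lambda$, define the \emph{hitting matrix}
\[
H(\Lambda,l)_{ij}=\Prob_i(T<\infty,\ X_T=l,\ Y_T=j),\qquad T=\min\{t\ge1:X_t\in\Lambda\}.
\]
The following interpretation of CR is classical \cite{BLM,LR}, and follows from \eqref{eq:cr} by induction. With $N=2^h$,
\begin{equation}\label{eq:hit}
\begin{aligned}
A_l^{(h)}&=H(\{-N,0,N\},lN),& \widehat A_0^{(h)}+I&=H(\{-1,0,N\},0),\\
G^{(h)}&=H(\{-1,N\},-1),& G&=H(\{-1\},-1).
\end{aligned}
\end{equation}

Let $\W$ be the Wiener algebra of series $g(z)=\sum_n g_nz^n$ on $|z|=1$, with norm $\norm g=\sum_n|g_n|$. The norm of a vector over $\W$ is the sum of the norms of its components. Fix a cut $1\le c<m$, let $\tau=\min\{t\ge0:Y_t\le c\}$, and define
\[
f_i(z)=\E_i\big[z^{X_\tau}e_{Y_\tau}\big]\in\W^c,\qquad 1\le i\le m,
\]
where $e_1,\dots,e_c$ are the unit vectors. Thus $\norm{f_i}=1$. Let $w_c(\epsilon)$ be the least dimension of a subspace of $\W^c$ that contains, for each $i>c$, a vector within distance $\epsilon$ of $f_i$.

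\begin{lem}\label{lem:reduction}
Let $C$ be the submatrix of a hitting matrix with rows $i>c$ and columns $j\le c$. Then $\sigma_1(C)\le\sqrt m$, and $\sigma_j(C)\le2\sqrt m\,\epsilon$ for $j>3w_c(\epsilon)$.
\end{lem}

\begin{proof}
The first bound holds because $C$ is substochastic. For $k,j\le c$, let $u_j(n,k)$ be the probability that the chain started at $(n,k)$ makes its first visit to the levels $\Lambda$, at a time $\ge0$, in the state $(l,j)$. The linear map $U:\W^c\to\mathbb C^c$ that sends $z^ne_k$ to $(u_j(n,k))_j$ is a contraction into $\ell^1$.

For $i>c$, the event defining $C_{ij}$ forces $1\le\tau\le T$. By the strong Markov property, row $i$ of $C$ is $Ug_i$, where
\[
g_i=\E_i\big[z^{X_\tau}e_{Y_\tau};\,\tau\le T\big]
=f_i-\sum_{\lambda\in\Lambda}\sum_{k>c}\Prob_i(T<\tau,\,X_T=\lambda,\,Y_T=k)\,z^\lambda f_k .
\]
The probabilities in this formula add up to at most $1$. So if $\mathcal S$ attains $w_c(\epsilon)$, each $g_i$ is within $2\epsilon$ of $\sum_{\lambda\in\Lambda\cup\{0\}}z^\lambda\mathcal S$. Hence $C$ is a matrix of rank at most $3w_c(\epsilon)$ plus a matrix whose rows have $\ell^1$ norm at most $2\epsilon$. The latter has 2-norm at most $2\sqrt m\,\epsilon$.
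\end{proof}

\section{Some technical lemmas}\label{sec:tech}

For an interval $J$ of phases, $P_J$ and $A_J(z)$ denote principal submatrices, and $L_J=I-P_J$. If $J$ is not the set of all phases, then $L_J$ is a nonsingular M-matrix. We will use the identity
\begin{equation}\label{eq:loops}
\det(I-U)^{-1}=\exp\sum_{n\ge1}\frac{\tr U^n}{n},\qquad \rho(U)<1.
\end{equation}
For $U\ge0$ the trace is a sum over closed paths. Therefore deleting states or transitions can only increase $\det(I-U)$.

\subsection{Exit from an interval}

Let $J\ne[1,m]$ be an interval and let $\tau_J$ be the time at which the phase leaves it. For $i\in J$ and $k\notin J$ put $F_{ik}(z)=\E_i[z^{X_{\tau_J}};\,Y_{\tau_J}=k]$. This function vanishes except for at most $2b$ values of $k$, which do not depend on $i$. The next proof uses the expansion of a determinant over cycles, as in Forman \cite{Forman}.

\begin{lem}\label{lem:det}
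Let $\Delta(z)=\det(I-A_J(z))$. Then $\norm{1/\Delta}=1/\det L_J$. The functions $R_{ik}=\Delta F_{ik}$ are Laurent polynomials, and for $0<s\le1$,
\[
\sum_k|R_{ik}(z)|\le\det(L_J+sI)\qquad\text{whenever } |z-1|\le s/2 .
\]
\end{lem}

\begin{proof}
By \eqref{eq:loops}, $1/\Delta$ belongs to $\W$ and has nonnegative coefficients. Its norm is therefore its value at $z=1$.

The vector $(F_{ik})_{i\in J}$ solves the linear system whose matrix is $I-A_J(z)$ and whose right-hand side is column $k$ of $A(z)$, restricted to $J$. By Cramer's rule, $R_{ik}$ is a determinant. Its row $x$ is a convex combination over the moves $(l,j)$ available at phase $x$, with weights $(A_l)_{xj}$.

Expand by multilinearity in the rows. A term corresponds to a selection $\mathcal F$ of one move at each $x\in J$. Its weight $\wt(\mathcal F)$ is the product of the probabilities of these moves. The selected moves form disjoint cycles $\gamma$, loops included, and paths which run into a cycle or leave $J$. Write $l(\cdot)$ for the change of level along a path or cycle. Solving the system for a single selection gives
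\[
R_{ik}(z)=\sum_{\mathcal F}\wt(\mathcal F)\,z^{l(\text{path from }i)}\prod_{\gamma}\big(1-z^{l(\gamma)}\big),
\]
where the sum is over the selections in which the path from $i$ leaves $J$ at $k$. (To avoid vanishing determinants, give each move its own indeterminate and specialize at the end.) The same expansion gives
\begin{equation}\label{eq:forest}
\det(L_J+sI)=\sum_{\mathcal F}\wt(\mathcal F)\,(1+s)^{n(\mathcal F)}\prod_\gamma\big((1+s)^{|\gamma|}-1\big).
\end{equation}
Here the sum is over all selections, and $n(\mathcal F)$ counts the phases of $J$ that are on no cycle.

If $|z-1|\le s/2$, then $|z^{\pm1}-1|\le s$. Hence $|1-z^{l(\gamma)}|\le(1+s)^{|\gamma|}-1$, and the path factor has modulus at most $(1+s)^{n(\mathcal F)}$. Each selection contributes to at most one $k$, so the claim follows term by term.
\end{proof}

\subsection{Barriers and smoothing}

Fix $0<s\le2^{-12}$ and put $\theta=s^2/8$. Let $\chi(e^{\mathrm it})$ equal $1$ for $|t|\le\theta$, equal $0$ for $2\theta\le|t|\le\pi$, and be linear in between. By the Cauchy--Schwarz inequality, a Lipschitz function on the circle satisfies $\norm g\le\sup|g|+2\sup|dg/dt|$. For integers $d,\nu\ge0$ this gives
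\begin{align}
\norm{\chi\,(z-1)^d}&\le(2\theta)^d\,\frac{3+d}{\theta}\le\frac3\theta\,(4\theta)^d,\label{eq:cut1}\\
\Big\lVert(1-\chi)\Big(\frac{1+z}2\Big)^{\nu}\Big\rVert
&\le\Big(1+\frac2\theta\Big)e^{-\nu\theta^2/8}+\nu e^{-(\nu-1)\theta^2/8}
\le\frac{10}{\theta^2}\,e^{-\nu\theta^2/16}.\label{eq:cut2}
\end{align}
In \eqref{eq:cut2} we used $\cos(t/2)\le e^{-t^2/8}$ for $|t|\le\pi$.

An interval $(u,v]$ with $v-u\ge2b$ is an \emph{$s$-barrier} if
\[
\sum_{u<x\le u+b}\pi_x\le s^{11}\kappa_y\pi_y\qquad\text{for all }y\in(v-b,v].
\]

\begin{lem}\label{lem:smooth}
If $(c,i)$ contains $M\ge1$ disjoint $s$-barriers, then $\norm{(1-\chi)f_i}\le s^M$.
\end{lem}

\begin{proof}
Replace $A(z)$ by $(I+A(z))/2$. This changes neither $f_i$ nor $\pi$. At phase $y$ the new chain stands still with probability at least $1/2$. It also makes one of the two moves that change only the level with probability at least $\kappa_y/4$. We may therefore declare a step from $y$ to be a \emph{coin step} with probability $\kappa_y/2$. In a coin step the phase is unchanged, and a fair coin chooses between two consecutive increments of the level.

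Let $\nu$ be the number of coin steps before $\tau$. Condition on everything except the outcomes of the coins. Then $X_\tau$ is a fixed integer plus a binomial variable with parameters $\nu$ and $1/2$. With $\lambda=\theta^2/16$, inequality \eqref{eq:cut2} gives
\[
\norm{(1-\chi)f_i}\le10\,\theta^{-2}\,\E_i e^{-\lambda\nu}.
\]

Consider one of the barriers $(u,v]$. The phase first enters $[1,v]$ at some $y\in(v-b,v]$. Let $\nu'$ count the coin steps made at $y$ from then until the phase enters $[1,u+b]$, which it does in $(u,u+b]$. An excursion from $y$ visits $x$ on average $\pi_x/\pi_y$ times. So it reaches $(u,u+b]$ with probability $q\le s^{11}\kappa_y$. It consists of a single coin step with probability $\kappa_y/2$. Thus $\nu'$ is geometric, and given the past,
\[
\E e^{-\lambda\nu'}=\frac{q}{q+(1-e^{-\lambda})\kappa_y/2}\le\frac{4s^{11}}{\lambda}=2^{12}s^7\le s^6 .
\]
The time intervals belonging to different barriers are disjoint and precede $\tau$. By the strong Markov property, $\E_ie^{-\lambda\nu}\le s^{6M}$. Finally $10\,\theta^{-2}\le s^{-5}$, and $s^{6M-5}\le s^M$.
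\end{proof}

\begin{prop}\label{prop:scale}
Let $0<s\le2^{-12}$ and $J=(u,v]\subset(c,m]$. Suppose that $(c,u]$ contains $M\ge1$ disjoint $s$-barriers, and put $\Psi=\log\big(\det(L_J+sI)/\det L_J\big)$. Then all the $f_i$ with $i\in J$ are within $2s^M$ of a subspace of dimension at most
\[
2b\Big(M+4+\frac{\Psi}{\log(1/s)}\Big).
\]
\end{prop}

\begin{proof}
By the strong Markov property, $f_i=\sum_kR_{ik}f_k/\Delta$. Write $R_{ik}=\sum_{d\ge0}r_{ikd}(z-1)^d$. The series converges on the support of $\chi$. Cauchy's formula and Lemma~\ref{lem:det} give $\sum_k|r_{ikd}|\le(2/s)^d\det(L_J+sI)$.

Let $D=M+3+\lceil\Psi/\log(1/s)\rceil$. Let $\mathcal S$ be the span of the vectors $\chi\,(z-1)^df_k/\Delta$, for $0\le d<D$ and for the at most $2b$ exit phases $k$. By \eqref{eq:cut1} and Lemma~\ref{lem:det}, the distance of $\chi f_i$ from $\mathcal S$ is at most
\[
e^{\Psi}\sum_{d\ge D}\Big(\frac2s\Big)^d\frac3\theta(4\theta)^d
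=24\,e^\Psi s^{-2}\sum_{d\ge D}s^d\le e^\Psi s^{D-3}\le s^M .
\]
Lemma~\ref{lem:smooth} bounds $\norm{f_i-\chi f_i}$ by $s^M$.
\end{proof}

\subsection{Spanning trees}

This subsection concerns only $P$, which may also be a stochastic matrix of bandwidth $b$ indexed by $\Z$. Put
\[
\eta_i=\min(P_{i,i-1},P_{i,i+1})>0,\qquad \xi_x=\sum_{x-b<i\le x+b}\log(1/\eta_i),
\]
omitting indices that are out of range.

For a finite interval $J$, the \emph{confined chain} $P^J$ is obtained by replacing each jump that leaves $J$ with a pause. Let $Z_J(y)$ be the total weight of the spanning trees of $J$ directed towards $y$. The weight of a tree is the product of the $P_{ij}$ over its edges. By the Markov chain tree theorem \cite{AT}, $Z_J$ is proportional to the stationary vector of $P^J$. We define the \emph{potential}
\[
V(J)=\log Z_J(\max J)-\log Z_J(\min J).
\]
It depends only on the rows in $J$, and it vanishes if $|J|=1$.

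\begin{lem}\label{lem:glue}
Split $J$ into nonempty intervals $J_1=(u,x]$ and $J_2=(x,v]$. For $y\in J_2$,
\[
P_{x,x+1}\,Z_{J_1}(x)Z_{J_2}(y)\le Z_J(y)\le e^{\xi_x}Z_{J_1}(x)Z_{J_2}(y).
\]
The mirror statement holds for $y\in J_1$. Consequently,
\begin{align}
|V(J)-V(J_1)-V(J_2)|&\le2\xi_x,\label{eq:add}\\
\big|\log\big(Z_J(y)/Z_J(x)\big)-V([x,y])\big|&\le2\xi_{x-1}+2\xi_y\qquad\text{for all }x\le y\text{ in }J.\label{eq:ratio}
\end{align}
\end{lem}

\begin{proof}
For the lower bound, join a tree of $J_1$ to a tree of $J_2$ by the edge $x\to x+1$.

For the upper bound, let $O_1=(x-b,x]\cap J$ and $O_2=(x,x+b]\cap J$. Every edge between $J_1$ and $J_2$ has its ends in $O_1\cup O_2$. Take a tree of $J$ directed towards $y$, and let $w$ be the last vertex of $O_2$ on the path from $x+1$ to $y$. After $w$ this path stays in $J_2\setminus O_2$.

Delete the outgoing edges of all vertices of $O_1\cup O_2$ other than $w$. Give each vertex of $O_1\setminus\{x\}$ the nearest-neighbour edge towards $x$. Give each vertex of $O_2\setminus\{w\}$ the nearest-neighbour edge towards $w$. The result is a tree of $J_1$ directed towards $x$ and a tree of $J_2$ directed towards $y$.

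This pair determines $w$, so it determines the original tree up to the deleted edges. Summing over the possible deleted edges gives a factor at most $1$, because $P$ is stochastic. The inserted edges have product at least $e^{-\xi_x}$. This proves the upper bound.

Since $P_{x,x+1}\ge e^{-\xi_x}$, the logarithm of $Z_J(y)$ is within $\xi_x$ of that of $Z_{J_1}(x)Z_{J_2}(y)$. Applying this and its mirror image to the two ends of $J$ gives \eqref{eq:add}. For \eqref{eq:ratio}, split off the parts of $J$ to the left of $x$ and to the right of $y$. Their factors cancel in the ratio.
\end{proof}

For an interval $J=(u,v]$ such that $u$ is also a phase, define
\[
\Phi(J,s)=\log\frac{\det(L_J+sI)}{P_{u+1,u}\,Z_J(u+1)}.
\]
This too depends only on the rows in $J$. We call $J$ \emph{$s$-tame} if
\[
2\sum_{x\in J}\frac{Z_J(y)}{Z_J(x)\,\eta_x}\le\frac1{s|J|}\qquad\text{for all }y\in J.
\]

\begin{lem}\label{lem:phi}
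Let $0<s\le2^{-12}$.
\begin{enumerate}[(i)]
\item $\Phi(J,s)\ge\log\big(\det(L_J+sI)/\det L_J\big)\ge0$, and $\Phi(\{i\},s)\le\log(2/\eta_i)$.
\item If $J$ is split into intervals $J_1,J_2$, then $\Phi(J,s)\le\Phi(J_1,s)+\Phi(J_2,s)$.
\item If $J$ is $s$-tame, then $\Phi(J,s)\le3b\log(1/s)$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:forest} with $s=0$, $\det L_J$ is the weight of the selections without cycles. Those which leave $J$ only by the edge $u+1\to u$ have weight $P_{u+1,u}Z_J(u+1)$. This gives the first part of (i), and the second is immediate.

For (ii), the numerator of $e^{\Phi}$ is submultiplicative by \eqref{eq:loops} applied to $P_J/(1+s)$. The denominator is supermultiplicative by the mirror image of the lower bound in Lemma~\ref{lem:glue}.

For (iii), let $L'=I-P^J+P_{u+1,u}\,e_{u+1}e_{u+1}^T$. Then $\det L'=P_{u+1,u}Z_J(u+1)$. Also $L_J+sI=L'+D$, where $D\ge0$ is diagonal. We have $D_{yy}=s$ except at the first $b$ and the last $b$ phases of $J$, where $D_{yy}\le1+s$.

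Add the entries of $D$ one at a time. Each multiplies the determinant by $1+D_{yy}g$, where $g$ is the $(y,y)$ entry of the current inverse. The inverse of a nonsingular M-matrix decreases when its diagonal increases. Hence
\begin{equation}\label{eq:had}
\Phi(J,s)\le\sum_{y\in J}\log\big(1+D_{yy}(L'^{-1})_{yy}\big).
\end{equation}
Fix $y$, let $g=L'^{-1}e_y$, and set $g_u=0$. Since $Z=Z_J$ is stationary for $P^J$,
\begin{align*}
Z(y)g_y=\sum_{x\in J}Z(x)g_x(L'g)_x
&=\frac12\sum_{x,x'\in J}Z(x)P_{xx'}(g_x-g_{x'})^2+Z(u+1)P_{u+1,u}\,g_{u+1}^2\\
&\ge\frac12\sum_{x\in J}Z(x)\eta_x(g_x-g_{x-1})^2
\ge\frac{g_y^2}{2\sum_{x\in J}(Z(x)\eta_x)^{-1}} .
\end{align*}
The last step is the Cauchy--Schwarz inequality. Tameness now gives $(L'^{-1})_{yy}=g_y\le1/(s|J|)$. So \eqref{eq:had} is at most $1+2b\log(1+1/s)\le3b\log(1/s)$.
\end{proof}

\section{Exponential decay of the singular values}\label{sec:decay}

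An \emph{environment} is an i.i.d.\ sequence of vectors
\[
\omega_i=\big((P_{i,i+d})_{0<|d|\le b},\ \kappa_i\big),\qquad i\in\Z,
\]
whose entries are nonnegative and have sum at most $1$. It defines a stochastic matrix $P$ indexed by $\Z$. A QBD as in Section~\ref{sec:cr} is \emph{compatible} with the environment if it has these values of $P_{i,i+d}$ and $\kappa_i$ for $b<i\le m-b$. Its first $b$ and last $b$ rows are otherwise arbitrary. So is the way in which the given probabilities are shared among $A_{-1}$, $A_0$ and $A_1$.

Write $V_n=V([1,n])$. We make three assumptions.
\begin{enumerate}[(H1)]
\item \emph{Ellipticity:} $\kappa_0>0$ almost surely, and $\E\,\eta_0^{-\beta}<\infty$ for some $\beta>0$.
\item \emph{No bias:} $\E V_n/n\to0$.
\item \emph{Not a martingale:} $\Prob\big(\sum_d d\,P_{0,d}\ne0\big)>0$.
\end{enumerate}
Reflection of the phases changes the sign of $V$. Hence all three assumptions are preserved by reflection, and (H2) holds whenever the law of $(P_{0,d})_d$ is invariant under $d\mapsto-d$. For tridiagonal blocks, (H2) and (H3) say that $\log(P_{0,1}/P_{0,-1})$ has mean zero and is not almost surely zero.

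\begin{thm}\label{thm:main}
Assume (H1)--(H3). There is $\alpha>0$, depending only on $b$ and on the law of $\omega_0$, with the following property. For every $m>2b$ and $0<\delta<1$ there is a set of environments of probability at least $1-\delta$ on which
\[
\sigma_j(C)\le120\,\delta^{-1}m^{3/2}e^{-\alpha(j-1)}
\]
holds simultaneously for all compatible QBDs with $m$ phases, all $h\ge0$, all $j$, and all off-diagonal submatrices $C$ of
$A_{-1}^{(h)}$, $A_0^{(h)}$, $A_1^{(h)}$, $\widehat A_0^{(h)}$, $G^{(h)}$ and $G$.
\end{thm}

In the rest of this section, $K,K_1,\dots$ are constants that depend only on $b$ and on the law of $\omega_0$. The value of $K$ may change from line to line.

\subsection{Fluctuations of the potential}

A potential for walks with bounded jumps, and its connection with the martingale condition, are due to Bolthausen and Goldsheid \cite{BG}. We derive what we need directly from \eqref{eq:add}, since our probabilities need not be bounded away from zero.

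\begin{lem}\label{lem:pot}
Let $n$ range over the powers of $2$. Put $V^*=\max_{1\le x\le n}|V_x|$ and $\xi^*=\max_{0\le x\le n}\xi_x$. Then $\norm{V^*}_{L^2}+\norm{\xi^*}_{L^2}\le K\sqrt n$. Moreover, $V_n/\sqrt n$ converges in law to a centred normal variable with positive variance.
\end{lem}

\begin{proof}
By (H1), $\xi_0$ has all moments, so $\norm{\xi^*}_{L^2}\le Kn^{1/4}$. By \eqref{eq:add}, $|\E V_{rx}-r\,\E V_x|\le2r\,\E\xi_0$ for all $r,x\ge1$. Dividing by $r$ and using (H2), we get $|\E V_x|\le K$ for all $x$.

\emph{The maximum.} Let $n=2^k$. For a dyadic interval $Q=((r-1)2^j,r2^j]$ with $j\ge1$ and halves $Q',Q''$, let $e(Q)$ be $V(Q)-V(Q')-V(Q'')$ minus its mean. For fixed $j$ these variables are i.i.d., with $L^2$ norm at most $K$ by \eqref{eq:add}. Let $S_j(r)$ be the sum of the first $r$ of them.

The variable $V(Q)-\E V(Q)$ is the sum of $e(\cdot)$ over the dyadic subintervals of $Q$ of length at least $2$. Split $[1,x]$ into at most $k+1$ maximal dyadic intervals and apply \eqref{eq:add}. This gives
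\[
\Big|V_x-\sum_{j=1}^kS_j(\lfloor x/2^j\rfloor)\Big|\le K(k+1)(1+\xi^*),\qquad x\le n.
\]
By Doob's inequality, $\max_{r\le n/2^j}|S_j(r)|$ has $L^2$ norm at most $K\sqrt{n/2^j}$. Summing over $j$ gives the bound on $V^*$.

\emph{The limit.} Let $n_0\le n$ be a power of $2$. Then $V_n-\E V_n$ is a sum of $n/n_0$ independent copies of $V_{n_0}-\E V_{n_0}$, plus $\sum_{2^j>n_0}S_j(n/2^j)$. This remainder has $L^2$ norm at most $K\sqrt{n/n_0}$. It follows that $\Var(V_n)/n$ converges to some $\varsigma^2$. Letting $n\to\infty$ and then $n_0\to\infty$, the central limit theorem shows that $V_n/\sqrt n$ converges in law to $N(0,\varsigma^2)$.

\emph{Positivity of $\varsigma$.} By (H3), after a reflection if necessary, there is $\zeta\in(0,1)$ such that with positive probability a row satisfies $\eta_i\ge\zeta$ and $\sum_d d\,P_{i,i+d}\ge\zeta$. For an interval $Q$ of length $n_0>b$, let $E_Q$ be the event that all its rows do so.

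Put $t=\zeta/(2b^2)$ and $D_x=\sum_{x'\in Q}P_{xx'}(e^{-t(x'-x)}-1)$. Suppose that $E_Q$ holds. If $x$ is not among the last $b$ phases of $Q$, confinement removes only positive terms, so $D_x\le-t\zeta+t^2b^2=-t\zeta/2$. For the last $b$ phases, $D_x\le2$ and $Z_Q(x)\le\zeta^{-b}Z_Q(\max Q)$. Stationarity gives $\sum_xZ_Q(x)e^{-tx}D_x=0$. Keeping only $x=\min Q$ among the negative terms, we find $V(Q)\ge tn_0-K$ on $E_Q$.

Now let $Q\subset[1,n]$, and apply \eqref{eq:add} at both ends of $Q$. The two outer pieces are independent of $E_Q$ and have bounded means. The error terms have bounded conditional means given $E_Q$. So we can fix a power of two $n_0$ such that $\E[V_n\mid E_Q]-\E V_n\ge1$ for all $n$ and all such $Q$.

Let $q=\Prob(E_Q)>0$, and let $I_n$ count the events $E_Q$ that occur among the $n/n_0$ dyadic intervals of length $n_0$ in $[1,n]$. Then $\operatorname{Cov}(V_n,I_n)\ge qn/n_0$ and $\Var I_n\le qn/n_0$. Hence $\Var V_n\ge qn/n_0$, and $\varsigma>0$.
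\end{proof}

\subsection{A single scale}

A \emph{segment of order $k$} is an interval of length $4^k$. For a constant $a\ge9$, put $s_k=\exp(-a2^k)$, so that $s_k\le2^{-12}$. For a segment $B$ of order $k$, let $\Phi^*(B)$ be the maximum of $\Phi(J,s_k)$ over the initial subintervals $J$ of $B$.

\begin{lem}\label{lem:segment}
There are constants $a\ge9$, $k_0\ge0$ and $p>0$ such that every segment $B$ of order $k\ge k_0$ has the following properties.
\begin{enumerate}[(i)]
\item $\E\exp\big(\Phi^*(B)/\log(1/s_k)\big)\le2e^{3b}$.
\item There is an event ``$B$ is good'', determined by the rows in $B$, with probability at least $p$. On this event, $B$ contains an $s_{k+1}$-barrier of every compatible QBD for which $B\subset(b,m-b]$.
\end{enumerate}
\end{lem}

\begin{proof}
We may take $B=[1,n]$ with $n=4^k$. Put $t=1/\log(1/s_k)=1/(a2^k)$.

(i) Let $T$ be the least $x$ such that $[1,x]$ is not $s_k$-tame. It is a stopping time for the sequence of rows. By \eqref{eq:ratio}, for $J=[1,x]$ with $x\le n$, every ratio of two values of $Z_J$ is at most $\exp(2V^*+8\xi^*)$. Also $1/\eta_y\le e^{\xi^*}$ on $J$. Hence $T>n$ as soon as
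\[
\log(2n^2)+2V^*+9\xi^*\le a2^k .
\]
By Lemma~\ref{lem:pot} and Chebyshev's inequality, $\Prob(T\le n)\le(K_1/a)^2$, where $K_1$ does not depend on $a$ or $k$.

If $T>n$, then $t\Phi^*(B)\le3b$ by Lemma~\ref{lem:phi}(iii). If $T\le n$, split each initial interval that contains $T$ before and after $T$. Lemma~\ref{lem:phi} gives
\[
t\Phi^*(B)\le3b+t\log(2/\eta_T)+t\Phi^*\big((T,T+n]\big).
\]
The last term is independent of the rows up to $T$, and has the law of $t\Phi^*(B)$.

Take $a\ge2/\beta$. Then $\mu=\E e^{t\Phi^*(B)}$ is finite, since $e^{t\Phi^*(B)}\le\prod_{x\in B}(2/\eta_x)^t$. We obtain
\[
\mu\le e^{3b}\Big(1+\mu\,\E\big[(2/\eta_T)^t;\,T\le n\big]\Big).
\]
By the Cauchy--Schwarz and Jensen inequalities,
\[
\E\big[(2/\eta_T)^t;\,T\le n\big]\le\frac{K_1}{a}\Big(\E\max_{x\in B}(2/\eta_x)^{2t}\Big)^{1/2}
\le\frac{K_1}{a}\Big(4^k\,\E(2/\eta_0)^\beta\Big)^{1/(a\beta2^k)}.
\]
For $a$ large, this is at most $e^{-3b}/2$ for all $k\ge0$. Then $\mu\le2e^{3b}$. We now fix $a$.

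(ii) Let $n\ge4b$. Call $B$ good if
\[
V([x,y])-2\xi_{x-1}-2\xi_y+\log\kappa_y\ge22a2^k+\log b
\]
for all $x\in(b,2b]$ and $y\in(n-2b,n-b]$. This condition involves only rows in $B$. Apply \eqref{eq:ratio} to the whole phase space of a compatible QBD. It gives $\pi_x\le b^{-1}s_{k+1}^{11}\kappa_y\pi_y$. So $B$, with $b$ phases removed at each end, is an $s_{k+1}$-barrier.

By \eqref{eq:add} and (H1), each of the $b^2$ left-hand sides differs from $V_n$ by a variable that is bounded in probability as $k\to\infty$. By Lemma~\ref{lem:pot}, the probability that $B$ is good tends to $\Prob(N(0,\varsigma^2)\ge22a)>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a cut $c$ and an integer $\ell\ge\log m$. We first show that, with probability at least $1-e^{-\ell}$, every compatible QBD satisfies
\begin{equation}\label{eq:width}
w_c(2e^{-\ell})\le K_2\,\ell .
\end{equation}

\emph{The stages.} Lay consecutive segments along the environment, starting at phase $c+b+1$. A \emph{round of order $k$} is a run of segments of order $k$ that stops with the first good one. \emph{Stage $k$} consists of $M_k=\lceil\ell/2^k\rceil$ rounds of order $k$. Carry out the stages $k=k_0,\dots,k_1$ in this order, where $k_1=\max(k_0,\lfloor\log_4m\rfloor+1)$. They cover $(c+b,m]$. The total number of rounds is deterministic:
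\[
r=\sum_kM_k\le2\ell+k_1+1\le K\ell .
\]
Give a segment $B$ of order $k$ the cost $y(B)=1+\Phi^*(B)/\log(1/s_k)$. Let $\mathcal Y$ be the total cost of all the segments.

\emph{The subspace.} Let $J_k$ be the part of stage $k$ that lies in $[1,m-b]$. Put into the subspace the vectors $f_i$ with $i$ in $(c,c+b]$, in $(m-b,m]$ or in $J_{k_0}$. There are at most $2b+4^{k_0}\mathcal Y$ of them.

Suppose that $k>k_0$ and that $J_k$ is nonempty. Then stage $k-1$ lies in $(b,m-b]$, so it contains $M_{k-1}$ disjoint $s_k$-barriers. Apply Proposition~\ref{prop:scale} to $J_k$ with $s=s_k$ and $M=M_{k-1}$. The error is $2s_k^{M_{k-1}}\le2e^{-\ell}$. By Lemma~\ref{lem:phi}, $\Psi$ is at most the sum of $\Phi^*(B)$ over the segments of stage $k$. There are at least $M_k$ such segments, and $M_{k-1}\le2M_k$. So the dimension needed for $J_k$ is at most $12b$ times the cost of stage $k$. Altogether,
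\[
w_c(2e^{-\ell})\le2b+(4^{k_0}+12b)\,\mathcal Y .
\]

\emph{The total cost.} The position of a segment is determined by the rows before it. Its cost and its goodness are determined by its own rows. Hence the rounds are independent, and within a round the segments are drawn independently.

By Lemma~\ref{lem:segment}, $\E e^{y(B)}\le K_3:=2e^{3b+1}$. By H\"older's inequality, there is a constant $\lambda\in(0,1)$ such that
\[
\E\big[e^{\lambda y(B)};\,B\text{ not good}\big]\le(1-p)^{1-\lambda}K_3^\lambda\le1-p/2 .
\]
Summing a geometric series, the cost $y$ of a round satisfies $\E e^{\lambda y}\le2K_3/p$. Therefore
\[
\Prob\big(\lambda\mathcal Y>r\log(2K_3/p)+\ell\big)\le e^{-\ell}.
\]
Since $r\le K\ell$, this proves \eqref{eq:width}.

\emph{Conclusion.} The same argument applies after the reflection $i\mapsto m+1-i$, which exchanges upper and lower submatrices. We take $K_2$ large enough for both cases. Let $\ell_0=\lceil\log(4m/\delta)\rceil$. The probability that \eqref{eq:width} fails for some cut, some orientation and some $\ell\ge\ell_0$ is at most $2m\sum_{\ell\ge\ell_0}e^{-\ell}\le\delta$. Assume that it never fails.

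By \eqref{eq:hit}, each $C$ in the statement is, up to reflection, a submatrix of a matrix covered by Lemma~\ref{lem:reduction}. Put $\alpha=1/(3K_2)$ and $\ell=\lfloor\alpha(j-1)\rfloor$. If $\ell\ge\ell_0$, the lemma gives $\sigma_j(C)\le4\sqrt m\,e^{-\ell}$. Otherwise we use $\sigma_j(C)\le\sqrt m$. In both cases
\[
\sigma_j(C)\le4\sqrt m\,e^{\ell_0-\ell}\le16e^2\,\delta^{-1}m^{3/2}e^{-\alpha(j-1)},
\]
and $16e^2<120$. \qed

\subsection{Representation by $\mathcal H$-matrices}

Consider the format used in \cite{BMR1}. A matrix is split into $2\times2$ blocks, the two off-diagonal blocks are stored in low-rank form, and the diagonal blocks are split recursively.

\begin{cor}\label{cor:H}
On the event of Theorem~\ref{thm:main}, for every $0<\epsilon<1$, each of the matrices listed there is within $\epsilon$ in 2-norm of an $\mathcal H$-matrix with off-diagonal ranks $r=O(\log(m/(\delta\epsilon)))$. The implied constant does not depend on $h$.
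\end{cor}

\begin{proof}
As in \cite[Theorem 2.2]{BMR2}, truncate the SVD of each off-diagonal block at $\epsilon/\lceil\log_2m\rceil$. The errors made at one depth of the recursion occupy disjoint rows and disjoint columns. So each depth contributes at most $\epsilon/\lceil\log_2m\rceil$.
\end{proof}

Such matrices need $O(rm\log m)$ storage, and a formatted product or inversion costs $O(r^2m\log^2m)$ operations \cite{Hack}. This justifies the almost linear cost per step assumed in \cite{BMR1}. The corollary concerns the exact iterates; we do not analyse how truncation errors accumulate.

\section{Blocks with independent entries}\label{sec:entries}

Draw the entries of $A_{-1},A_0,A_1$ inside the band independently from one law on $(0,1]$. Assume that this law is not a point mass and has a finite moment of some negative order. Then scale each row of $[A_{-1}\ A_0\ A_1]$ to have sum $1$. We call this the \emph{independent-entry model}, and the \emph{uniform model} when the law is uniform.

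The rows $b<i\le m-b$ are i.i.d., and each normalized entry is at least the original one divided by $6b+3$. This gives (H1). Symmetry gives (H2). Since the law is not a point mass, (H3) holds. So Theorem~\ref{thm:main} applies.

\subsection{The annulus is too thin to explain the decay}

\begin{prop}\label{prop:gap}
In the independent-entry model, for each $\delta>0$ there is $K_\delta$ with the following property. For all large $m$, with probability at least $1-\delta$,
\[
\rho(A(e^t))>1\qquad\text{for all real $t$ with }|t|\ge e^{-\sqrt m/K_\delta}.
\]
\end{prop}

\begin{proof}
Let $n=4^k$, $\Gamma=2^k$ and $t=e^{-\Gamma/4}$, with $k$ large. Let $Q\subset(b,m-b]$ be an interval of length $2n$. Denote by $y$ its $n$th phase, and by $O$ the set of its first $b$ and last $b$ phases. Consider the event
\[
\sum_{x\in O}Z_Q(x)\le e^{-\Gamma}Z_Q(y),\qquad (A_0)_{ii}\,\kappa_i\ge e^{-\Gamma/4}\quad\text{for all }i\in Q .
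\]
It depends only on the rows in $Q$. The potentials of the two halves of $Q$ are independent. So by \eqref{eq:add}, \eqref{eq:ratio} and Lemma~\ref{lem:pot}, the first condition has probability bounded away from zero. The second has probability tending to $1$, by the negative moment. Thus the event has probability at least some $q>0$ that does not depend on $k$.

Suppose that it occurs. An excursion from $y$ can leave $Q$ only after visiting $O$, which has probability at most $e^{-\Gamma}$. Hence $\rho(L_Q^{-1})\ge(L_Q^{-1})_{yy}\ge e^\Gamma$, that is, $\rho(P_Q)\ge1-e^{-\Gamma}$.

Let $U$ be the entrywise geometric mean of $A_Q(e^t)$ and $A_Q(e^{-t})$. Multiplying out gives $U_{ij}\ge P_{ij}$ and $U_{ii}^2\ge P_{ii}^2+(A_0)_{ii}\kappa_it^2$. So $U\ge P_Q+\frac13e^{-3\Gamma/4}I$, and $\rho(U)>1$. The Cauchy--Schwarz inequality, applied to the entries of the powers, gives $\rho(U)^2\le\rho(A_Q(e^t))\,\rho(A_Q(e^{-t}))$ \cite{Kingman}. Therefore one of these two factors exceeds $1$.

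Exchanging $A_1$ and $A_{-1}$ in the rows of $Q$ preserves the law and the event, and it exchanges the two factors. So each factor exceeds $1$ with probability at least $q/2$.

Choose $r$ with $2(1-q/2)^r\le\delta$. Take the largest $k$ for which $r$ disjoint intervals $Q$ fit, so that $\Gamma/4\ge\sqrt m/K_\delta$. Since $\rho(A(e^{\pm t}))\ge\rho(A_Q(e^{\pm t}))$, with probability at least $1-\delta$ both $\rho(A(e^{t}))$ and $\rho(A(e^{-t}))$ exceed $1$. Finally, $\log\rho(A(e^t))$ is convex in $t$ \cite{Kingman} and vanishes at $0$. This extends the inequality to larger $|t|$.
\end{proof}

The decay rate in \cite{BMR1} is at most $\log(r_2/r_1)$, where $r_1<|z|<r_2$ is an annulus on which $\rho(A(z))<1$. By Proposition~\ref{prop:gap}, this is at most $2e^{-\sqrt m/K_\delta}$. The exponential factor in that bound is therefore $1-o(1)$ for all $j\le m$.

\subsection{Lower bounds}

\begin{prop}\label{prop:lower}
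In the uniform model there is a constant $K$, depending only on $b$, such that the following hold.
\begin{enumerate}[(i)]
\item Let $N=2^h\ge2$, $m\ge2N+4b$ and $0<\delta<1$. With probability at least $1-\delta$, the matrix $A_1^{(h)}$ has an off-diagonal submatrix $C$ with $\sigma_{N/2}(C)\ge e^{-KN/\delta}$.
\item With probability tending to $1$ as $m\to\infty$, the matrix $G$ has an off-diagonal submatrix with at least $K^{-1}\log m/\log\log m$ singular values $\ge1/2$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Take an interval $\Omega\subset(b,m-b]$ formed, in this order, by $b$ guard phases, two intervals $J$ and $J'$ of length $N$, and $b$ more guard phases. Let $C$ be the submatrix of $A_1^{(h)}$ with rows $J$ and columns $J'$. Condition on the rows outside $\Omega$.

Let $\mathcal T$ be the identity minus the transition matrix restricted to the levels $1,\dots,N-1$. Let $\mathcal T_0$ be its principal submatrix on the phases outside $\Omega$. By \eqref{eq:hit}, $C=U\mathcal T^{-1}U'$, where $U$ holds the transitions out of $\{0\}\times J$ and $U'$ those into $\{N\}\times J'$. Hence
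\[
\Pi=\frac{\det\mathcal T\,\det C}{\det\mathcal T_0}
=\pm\frac1{\det\mathcal T_0}\det\begin{bmatrix}\mathcal T&U'\\U&0\end{bmatrix}
\]
is a polynomial in the rows of $[A_{-1}\ A_0\ A_1]$ indexed by $\Omega$. It has degree at most $N$ in each row. By \eqref{eq:loops}, $0<\det\mathcal T\le\det\mathcal T_0$. Together with Hadamard's inequality, this gives $|\Pi|\le|\det C|\le1$.

Evaluate $\Pi$ at the following point. In $J\cup J'$, the level and the phase both increase by one with probability $1$. At a guard phase, the level increases by one and the phase stays. Then $C=I$. No closed path visits $\Omega$, because the level increases strictly inside $\Omega$ and a path entering from outside stays at a guard phase. So $\det\mathcal T=\det\mathcal T_0$ by \eqref{eq:loops}, and $\Pi=1$ at this point.

Each row ranges over a simplex $\Sigma$ of dimension $d=6b+2$ and has a bounded density there. We use the inequality of Brudnyi and Ganzburg \cite{BrG}: for a real polynomial $g$ of degree at most $N$ and a measurable set $E\subset\Sigma$ of positive volume,
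\[
\max_\Sigma|g|\le\big(4d\,|\Sigma|/|E|\big)^N\sup_E|g| .
\]
For $g\not\equiv0$ it gives $\Prob(|g|\le e^{-uN}\max_\Sigma|g|)\le Ke^{-u}$. Hence $\E\log|g|\ge\log\max_\Sigma|g|-KN$.

Apply this to the $2N+2b$ rows in turn, replacing each by its value at the point above. We obtain $\E\log|\det C|\ge\E\log|\Pi|\ge-KN^2$. By Markov's inequality, $|\det C|\ge e^{-KN^2/\delta}$ with probability at least $1-\delta$. Since $|\det C|\le(\sqrt N\,\sigma_{N/2}(C))^{N/2}$, the claim follows.

(ii) Let $N\ge2$. Consider $2N+1$ consecutive phases $(c-N,c+N+1]$ in $(b,m-b]$. Prescribe the move $(+1,+1)$ in level and phase at the first $N$ of them, and the move $(-1,+1)$ at the others. The probability that every prescribed move has weight at least $1-1/(6N^2)$ is at least $e^{-KN\log N}$.

Suppose this happens, and let $1\le r\le N$. The prescribed path from $(0,c+1-r)$ first reaches level $-1$ at phase $c+r+2$, after at most $3N$ steps. The chain follows this path with probability at least $1-1/(2N)$. So an $N\times N$ off-diagonal submatrix of $G$ differs from a permutation matrix by at most $1/(2N)$ in each entry. All its singular values are then at least $1/2$.

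Take $N$ to be a small constant times $\log m/\log\log m$, so that $e^{-KN\log N}\ge m^{-1/2}$. There are about $m/(2N+1)$ disjoint positions for the pattern, and they are independent. With probability tending to $1$, the pattern occurs at one of them.
\end{proof}

Fix $\delta$, let $m$ be large, and let $e^{-m}\le\epsilon\le1/m$. In part (i) we may assume $K\ge4$. Choose the largest power of two $N$ with $e^{-KN/\delta}>\epsilon$; then $2\le N\le m/4$. Together with Theorem~\ref{thm:main}, this shows that with probability at least $1-2\delta$ the largest numerical rank of an off-diagonal submatrix of an iterate is $\Theta(\log(m/\epsilon))$ in the uniform model. The constants depend on $b$ and $\delta$. Part (ii) shows that the factor in front of the exponential in \eqref{eq:main} cannot be taken independent of $m$.

\section{Conclusions}\label{sec:concl}

For random banded QBDs satisfying (H1)--(H3), the off-diagonal singular values generated by CR decay exponentially, at a rate that depends neither on the size nor on the step. This gives the straight-line bound observed in \cite{BMR1}. The decay comes from the trapping of the phase process. For independent entries, the same traps make the annulus of analyticity extremely thin.

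The rate $\alpha$ produced by our proof is very small, and we have not tracked its dependence on the bandwidth. Finding the true slope remains open. The theorem does not cover biased environments, martingale phase processes such as that of the discrete Laplacian, or quasiseparable blocks that are not banded.

\end{document}
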